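# Order reduction by changes of the time step in state constrained semilinear parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization, with mesh sizes $h\le k$, of semilinear parabolic control problems in which a weighted mean of the state is bounded at every time. The known order for the controls is $1/2$, up to logarithms. We assume a sufficiently regular optimal state, inactive control bounds, a weak second order condition, and a state constraint of order $\ell\ge2$ that is inactive initially. The error is then $O(k)$ on uniform time grids and $O(k^{\ell/(2\ell-1)})$ on nonuniform ones. The second bound is attained whenever an explicit coefficient stays away from zero on a boundary arc with a bounded, uniformly positive multiplier density. In that case, halving the step once within the arc gives the exact order $(2\ell+1)/(4\ell-2)$. For autonomous equations and $\ell\ge3$, we identify a similar loss caused by the nonlinearity. Finally, we give a convex example with disjoint control and observation regions in which one halving lowers the order from $1$ to $1/2$, up to logarithms and along a subsequence.

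## 1. Introduction

We study how the time grid limits the accuracy of finite element methods for parabolic optimal control with state constraints. For $I=(0,T)$ and $\Omega\subset\mathbb R^2$, the problem is

$$\text{Minimize }\ \frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q(t)|^2\,dt, \tag{1a}$$

where the control $q:I\to\mathbb R^m$ determines the state through

$$\partial_tu-\Delta u+d(t,x,u)=q(t)\cdot g(x),\qquad u|_{I\times\partial\Omega}=0,\qquad u(0)=u_0, \tag{1b}$$

and the constraints are

$$q_{\min}\le q(t)\le q_{\max}\ \text{ a.e.},\qquad \int_\Omega u(t,x)\,\omega(x)\,dx\le0\quad\forall t\in\bar I. \tag{1c}$$

Ludovici, Neitzel and Wollner [11] discretized (1) by the dG(0)cG(1) method on nonuniform time grids with largest step $k$. Under a linearized Slater condition and a weak second order sufficient condition (SSC), they proved

$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le C\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big). \tag{2}$$

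For convex problems, this estimate is due to Meidner, Rannacher and Vexler [12]. Up to logarithms, the same orders are known for constraints imposed pointwise in space and time [5] and for the Stokes system [10]. An example showing that an abstract estimate for variational discretizations has optimal order is given in [17].

For ordinary differential equations with state constraints of first order, the Euler scheme converges with order one [2, 6]. The order of a constraint is the number of time differentiations needed to make the control appear, see, e.g., [3]. An active constraint of higher order leads to a differential-algebraic equation of higher index [1]. For index three, a change of step size can destroy the convergence of the backward Euler method [15]. This is the closest precedent we know for the effect studied here. With an inequality constraint, however, the discrete solution can leave the boundary, and we show that this produces fractional orders.

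Our results concern $h\le k$ and hold under Assumptions 1–3 below. These include regularity of the optimal state $\bar u$, inactive control bounds and the weak SSC. If the constraint has order $\ell\ge2$, we improve (2) to

$$\|\bar q-\bar q_{kh}\|_{L^2(I,\mathbb R^m)}\le Ck^{\ell/(2\ell-1)}$$

on all grids admitted in [11], and to $Ck$ on uniform grids.

The main contribution is a set of matching lower bounds. Suppose that the constraint is active on an arc where the multiplier has a bounded, uniformly positive density. Let the step size change only within a fixed compact subinterval of this arc. The orders in $k$ are then as follows, where "$\neq0$" means bounded away from zero on the arc.

| State equation | One halving of the step | Worst grid |
|---|---|---|
| $\int_\Omega\omega\,d_t(\bar u)\,dx\ne0$ | exactly $\frac{2\ell+1}{4\ell-2}$ | exactly $\frac{\ell}{2\ell-1}$ |
| $d_t\equiv0$, $\ \int_\Omega\omega\,d_{uu}(\bar u)(\partial_t\bar u)^2dx\ne0$, $\ \ell\ge3$ | exactly $\frac{2\ell+1}{4\ell-4}$ | exactly $\frac{\ell}{2\ell-2}$ |
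| $d_t\equiv0$, $\ d_{uu}\equiv0$ | at least $1$ | at least $1$ |

For $\ell=2$, the first row gives $5/6$ and $2/3$. In the first two rows, *refining a uniform grid makes the error asymptotically larger*. The last two rows show that the semilinear term alone can cause this loss. The lower bounds hold for every problem satisfying the hypotheses and for every discrete local solution.

The exact orders in the table tend to $1/2$ as $\ell\to\infty$. We also reach this limit with a single strictly convex problem, in which $g,\omega\ge0$ have disjoint supports and the multiplier is unique and smooth. Its error is $O(k)$ on uniform grids. After bisecting the steps in $(T/2,T)$, the error is at least $ck^{1/2}|\log k|^{-5/2}$ along a subsequence.

Sections 2 and 3 describe the continuous and discrete problems. Section 4 identifies the leading discretization error in the constraint. The upper and lower bounds are proved in Section 5, and Section 6 contains the examples.

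## 2. Assumptions and analytic setting

Let $\Omega$ be bounded and convex with $C^2$ boundary. We write $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $Q=L^2(I,\mathbb R^m)$. The inner product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_I$ is the norm of $L^2(I,H)$. The set of controls satisfying the bounds in (1c) is $Q_{\rm ad}$. The constants $c,C>0$ never depend on the meshes.

**Assumption 1.** *We have $d\in C^\infty(\bar I\times\bar\Omega\times\mathbb R)$ with $d_u\ge0$. Further, $\alpha>0$, $q_{\min},q_{\max}\in\mathbb R^m$, $u_d\in L^2(I,H)$, $g\in L^\infty(\Omega)^m$ and $u_0,\omega\in H^2(\Omega)\cap V$. The vector $(\omega,g)\in\mathbb R^m$ is zero.*

Let $u(q)$ be the state, $j(q)$ the reduced cost, and $G(q)=(\omega,u(q))$. By the maximum principle, $q\mapsto u(q)$ is smooth from $Q$ to $L^\infty(I\times\Omega)$, and this map and each of its derivatives are bounded on $Q_{\rm ad}$. Since

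$$\tfrac{d}{dt}G(q)=(\Delta\omega,u(q))-(\omega,d(u(q))),$$

the same holds for $G:Q\to W^{1,\infty}(I)$, as well as for $j$.

### 2.1. Optimality conditions

Fix a local solution $\bar q$ in the sense of $Q$, and put

$$\bar u=u(\bar q),\qquad \bar y=G(\bar q),\qquad G'=G'(\bar q),\qquad A(t)=-\Delta+d_u(t,\cdot,\bar u(t)).$$

Thus $G'r=(\omega,v_r)$, where $\partial_tv_r+Av_r=r\cdot g$ and $v_r(0)=0$.

**Assumption 2.**

1. *For some $\eta>0$ and $t_*\in I$, we have $q_{\min}+\eta\le\bar q\le q_{\max}-\eta$ on $I$ and $\bar y<0$ on $[0,t_*]$. We set $I_*=[t_*,T]$.*
2. *The restrictions to $I_*$ of the functions $G'r$, $r\in Q$, are dense in $C(I_*)$.*
3. *All mixed derivatives of $\bar u$ of order at most two in $t$ and at most two in $x$ belong to $L^\infty(I\times\Omega)$.*

Assumptions 1 and 2 are in force throughout Sections 3–5.

Choose a bounded $r$ with $G'r\le-1$ on $I_*$. Adding a small multiple of $r$ to $\bar q$ gives $q_\gamma\in Q_{\rm ad}$ with

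$$\bar y+G'(q_\gamma-\bar q)\le-\gamma<0\quad\text{on }\bar I. \tag{3}$$

This is the linearized Slater condition of [11]. Hence there is a measure $\bar\mu\ge0$, supported in $\{\bar y=0\}$, such that the Lagrangian $\mathcal L(q)=j(q)+\langle\bar\mu,G(q)\rangle$ satisfies $\mathcal L'(\bar q)=0$. By Assumption 2(2), $\bar\mu$ is unique.

For the upper bounds we use the weak SSC of [4, 11].

**Assumption 3.** *We have $\mathcal L''(\bar q)r^2>0$ for all $r\ne0$ such that $G'r\le0$ on $\{\bar y=0\}$ and $\langle\bar\mu,G'r\rangle=0$.*

The expression $\mathcal L''(\bar q)r^2-\alpha\|r\|_Q^2$ is a continuous quadratic form in $v_r\in L^4(I\times\Omega)$. The map $r\mapsto v_r$ is compact into this space, so the expression is weakly sequentially continuous in $r$.

### 2.2. The order of the constraint

Set $\omega_0=\omega$ and $\omega_{i+1}=\partial_t\omega_i-A\omega_i$.

**Definition 4.** *The constraint has* order $\ell\ge2$ *if the following hold:*

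- *$\omega\in C_c^\infty(\Omega)$;*
- *all mixed derivatives of $\bar u$ of order at most $\ell$ in $t$, and of any order in $x$, are bounded for $t\in I$ and $x$ near $\operatorname{supp}\omega$;*
- *on $I$, we have $(\omega_i,g)=0$ for $i\le\ell-2$ and $|(\omega_{\ell-1},g)|\ge c$.*

*An open interval $J\subset I$ is a* regular arc *if $\bar y=0$ on $J$ and $c\,dt\le\bar\mu\le C\,dt$ on $J$.*

For a constraint of order $\ell$, any solution of $\partial_tv+Av=f$ satisfies

$$\tfrac d{dt}(\omega_i,v)=(\omega_{i+1},v)+(\omega_i,f),\qquad 0\le i<\ell. \tag{4}$$

The following counterpart of a fact from ODE control [3] shows that Assumption 2(2) is automatic in this case.

**Lemma 5.** *If the constraint has order $\ell$, then $G'$ maps $Q$ boundedly onto*

$$X=\{y\in H^\ell(I): y^{(i)}(0)=0\text{ for }i<\ell\}.$$

*In particular, each $y\in X$ has a preimage of norm at most $C\|y\|_{H^\ell}$.*

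*Proof.* Put $b=(\omega_{\ell-1},g)$. By (4), $(G'r)^{(i)}=(\omega_i,v_r)$ for $i<\ell$, and

$$(G'r)^{(\ell)}=b\cdot r+(\omega_\ell,v_r).$$

This proves boundedness. Given $y\in X$, set $r=fb/|b|^2$ with a scalar unknown $f$. The equation $G'r=y$ becomes $f+(\omega_\ell,v_r)=y^{(\ell)}$. Since $|(\omega_\ell,v_r)(t)|\le C\int_0^t|f|$, this Volterra equation is solved in $L^2(I)$ by its Neumann series. ∎

## 3. Discretization

We use the scheme of [11]. Let $0=t_0<\dots<t_N=T$, $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$ and $k=\max k_n$. Define the *step size function* by

$$\kappa(t)=k_n\quad\text{for }t\in I_n.$$

As in [11], ratios of neighbouring steps are bounded, and $\min k_n$ is at least a fixed multiple of a fixed power of $k$. We choose these constants so that all grids with steps in $[k/4,k]$ are admitted.

Let $V_h\subset V$ be the space of linear finite elements on a quasi-uniform triangulation with boundary vertices on $\partial\Omega$, extended by zero. Denote by $P_h$, $R_h$ and $\Delta_h$ the $L^2$ projection, the Ritz projection and the discrete Laplacian. For $\varphi\in H^2(\Omega)\cap V$ we have $\|\varphi-R_h\varphi\|\le Ch^2\|\Delta\varphi\|$, see [16]. The value $h=0$ stands for the semidiscrete problem with $V_0=V$, and we then drop the index $h$. Throughout,

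$$0\le h\le k.$$

The discrete state $u_{kh}(q)$ has the value $u_n\in V_h$ on $I_n$. Starting from $P_hu_0$, it is determined by

$$u_n-u_{n-1}-k_n\Delta_hu_n+\int_{I_n}P_hd(t,\cdot,u_n)\,dt=\int_{I_n}P_h(q\cdot g)\,dt. \tag{5}$$

We regard $G_{kh}(q)(t_n)=(\omega,u_n)$ as a function on $\mathcal N=\{t_1,\dots,t_N\}$, with maximum norm $\|\cdot\|_{\mathcal N}$. The discrete problem is to minimize the corresponding cost $j_{kh}$ over all $q\in Q_{\rm ad}$ with $G_{kh}(q)\le0$.

A feasible control $\bar q_{kh}$ is *stationary* if there is a measure $\bar\mu_{kh}\ge0$, supported on the nodes where $G_{kh}(\bar q_{kh})=0$, such that

$$(\Lambda,q-\bar q_{kh})_Q\ge0\quad\forall q\in Q_{\rm ad},\qquad \Lambda=j_{kh}'(\bar q_{kh})+G_{kh}'(\bar q_{kh})^*\bar\mu_{kh}. \tag{6}$$

We quote two results from [11, Propositions 16 and 19, Theorem 33, Remark 34]. The first goes back to [14].

**Proposition 6.** *The states $u_{kh}(q)$ are bounded in $L^\infty(I\times\Omega)$, uniformly in the meshes and in $q\in Q_{\rm ad}$. Under (3) and Assumption 3, the discrete problems have, for small $k$, local solutions satisfying (2).*

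## 4. The state equation

### 4.1. Consistency estimates

We first consider a linear equation. Because $\omega\in H^2(\Omega)\cap V$, no logarithms appear.

**Lemma 7.** *Let $\partial_tv-\Delta v+av=f$, with a measurable coefficient $0\le a\le C$, and put $D=\|f\|_I+\|v(0)\|_V$. The approximations defined as in (5) satisfy*

$$\|v-v_k\|_I+\|(\omega,v-v_k)\|_{\mathcal N}\le CkD,\qquad \|v_k-v_{kh}\|_I+\|(\omega,v_k-v_{kh})\|_{\mathcal N}\le Ch^2D.$$

*Proof.* The usual energy estimates give $\|\partial_tv\|_I+\|\Delta v_k\|_I\le CD$ and

$$\max_n\|v_{kh,n}\|\le\|v(0)\|+\|f\|_{L^1(I,H)}. \tag{7}$$

Let first $a=0$. For $\theta_n=v_{k,n}-v(t_n)$ we have

$$\theta_n-\theta_{n-1}-k_n\Delta\theta_n=-\Delta\int_{I_n}(v(t)-v(t_n))\,dt.$$

Testing with $(-\Delta)^{-1}\theta_n$ and summing yields $\|\theta\|_I\le k\|\partial_tv\|_I$. For $\theta_n=v_{kh,n}-P_hv_{k,n}$ we have

$$\theta_n-\theta_{n-1}-k_n\Delta_h\theta_n=-k_n\Delta_h(R_h-P_h)v_{k,n}.$$

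Testing with $(-\Delta_h)^{-1}\theta_n$ yields $\|\theta\|_I\le Ch^2\|\Delta v_k\|_I$. Both bounds in $\|\cdot\|_I$ follow.

For general $a$, let $\tilde v$ be the semidiscrete solution of the heat equation with right side $f-av$. Then $\|v-\tilde v\|_I\le CkD$. The difference $v_k-\tilde v$ solves the scheme with potential $a$ and right side $a(v-\tilde v)$, so (7) applies. The spatial error is treated in the same way, using $f-av_k$.

The nodal bounds follow by testing with $\omega$ and $R_h\omega$, which gives

$$(\omega,v_{k,n}-v(t_n))=\int_0^{t_n}(\Delta\omega-a\omega,v_k-v)\,dt,$$

$$(R_h\omega,v_{kh,n}-v_{k,n})=\int_0^{t_n}\big[(\Delta\omega-aR_h\omega,v_{kh}-v_k)+(\omega-R_h\omega,\Delta v_k)\big]dt.$$

Replacing $R_h\omega$ by $\omega$ on the left costs at most $Ch^2D$. ∎

**Corollary 8.** *For $q\in Q_{\rm ad}$ and $r\in Q$,*

$$\|G_{kh}(q)-G(q)\|_{\mathcal N}\le Ck,\qquad\|G_{kh}(q)-G_k(q)\|_{\mathcal N}\le Ck^2, \tag{8}$$

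$$|(j_{kh}'(q)-j'(q))r|+\|(G_{kh}'(q)-G'(q))r\|_{\mathcal N}\le Ck\|r\|_Q, \tag{9}$$

$$|j_{kh}'(q)r|+\|G_{kh}'(q)r\|_{\mathcal N}\le C\|r\|_{L^1}. \tag{10}$$

*Proof.* As in [11], set $a=\int_0^1d_u(u+s(u_k-u))\,ds$. Then $u$ and $u_k$ are the exact and semidiscrete solutions of one linear equation, with $f=q\cdot g-d(u)+au$. The same device applies to $u_k$ and $u_{kh}$. Proposition 6 and Lemma 7 give (8) and $\|u-u_{kh}\|_I\le Ck$.

Let $v=u'(q)r$, and let $\tilde v$ be its discrete approximation with the same potential $d_u(u)$. Lemma 7 controls $v-\tilde v$. The difference $u_{kh}'(q)r-\tilde v$ solves the scheme with potential $d_u(u_{kh})$ and right side $(d_u(u)-d_u(u_{kh}))\tilde v$. The norm of this right side in $L^2(I,H)$ is at most

$$C\|u-u_{kh}\|_I\|v\|_{L^\infty}+C\|v-\tilde v\|_I\le Ck\|r\|_Q.$$

Now (7) implies (9). It also gives (10) directly. ∎

### 4.2. The leading error term

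We use a principal error function in the sense of [8]. Define

$$\rho=-\tfrac12A\,\partial_t\bar u,\qquad \partial_tw+Aw=\kappa\rho,\quad w(0)=0,\qquad e=(\omega,w). \tag{11}$$

**Proposition 9.** *We have $\|e\|_{W^{1,\infty}(I)}\le Ck$ and $\|G_{kh}(\bar q)-\bar y-e\|_{\mathcal N}\le Ck^2$.*

*Proof.* The first bound follows from $\|w\|_{L^\infty(I,H)}\le Ck$ and $e'=\kappa(\omega,\rho)-(A\omega,w)$.

By (8), it suffices to prove the second for $h=0$. Put $\theta_n=u_{k,n}-\bar u(t_n)$. Subtracting the integrated state equation from (5) gives

$$\theta_n-\theta_{n-1}-k_n\Delta\theta_n+\int_{I_n}\big[d(t,u_{k,n})-d(t,\bar u(t_n))\big]dt=F_n,$$

where

$$F_n=\int_{I_n}\big[\Delta(\bar u(t_n)-\bar u(t))-d(t,\bar u(t_n))+d(t,\bar u(t))\big]dt.$$

By Assumption 2(3), we have in $L^\infty(\Omega)$

$$F_n=\int_{I_n}2(t_n-t)\rho\,dt+O(k_n^3)=\int_{I_n}\kappa\rho\,dt+O(k_n^3).$$

The integral in the equation for $\theta_n$ is a nonnegative multiple of $\theta_n$ at each point of $\Omega$. The elliptic maximum principle therefore gives $\|\theta_n\|_{L^\infty}\le\|\theta_{n-1}\|_{L^\infty}+Ck_n^2$, so $\|\theta_n\|_{L^\infty}\le Ck$. Consequently,

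$$d(t,u_{k,n})-d(t,\bar u(t_n))=d_u(t,\bar u(t))\,\theta_n+O(k^2)\quad\text{on }I_n.$$

Thus $\theta$ solves the semidiscrete version of (11) with an additional source of size $O(k^2)$. Apply (7) to this source, and Lemma 7 with $D\le Ck$ to $w$. ∎

For a constraint of order $\ell$, the regularity of $e$ is governed by the coefficients

$$\beta_i=(\omega_{i-1},\rho)\in W^{\ell-i,\infty}(I),\qquad 1\le i\le\ell.$$

**Lemma 10.** *Let the constraint have order $\ell$.*

1. *On every interval where $\kappa$ is constant, the $W^{\ell,\infty}$ norm of $e$ is at most $Ck$.*
2. *Let $1\le\nu\le\ell$, and let $\beta_i=0$ on an interval $J$ for all $i<\nu$. Then $\|e\|_{W^{\nu,\infty}(J)}\le Ck$. If $\nu<\ell$, then $e^{(\nu)}-\kappa\beta_\nu$ has Lipschitz constant at most $Ck$ on $J$.*

*Proof.* Let $\mathcal I$ denote integration from $0$. Iterating (4) gives

$$e=\sum_{i=1}^\ell\mathcal I^i(\kappa\beta_i)+\mathcal I^\ell(\omega_\ell,w),\qquad |(\omega_\ell,w)|\le Ck.$$

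Both assertions follow by differentiating term by term. ∎

The next lemma distinguishes the three rows of the table in the introduction.

**Lemma 11.** *Let the constraint have order $\ell$, and let $\bar y=0$ on an open interval $J$. The following hold on $J$.*

1. *$2\beta_1=(\omega,d_t(\bar u))$.*
2. *If $d_t\equiv0$ and $\ell\ge3$, then $2\beta_2=(\omega,d_{uu}(\bar u)(\partial_t\bar u)^2)$.*
3. *If $d_t\equiv0$ and $d_{uu}\equiv0$, then $\beta_i=0$ for all $i<\ell$.*

*Proof.* Put $Y_i=(\omega_i,\partial_t\bar u)$, so that

$$2\beta_i=Y_i-(\partial_t\omega_{i-1},\partial_t\bar u).$$

The function $v=\partial_t\bar u$ solves $\partial_tv+Av=\partial_t(\bar q\cdot g)-d_t(\bar u)$. The first source term takes values in the span of the components of $g$. Hence (4) gives

$$Y_i'=Y_{i+1}-(\omega_i,d_t(\bar u)),\qquad i\le\ell-2.$$

Since $Y_0=\bar y'=0$ on $J$, the first assertion follows.

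If $d_t\equiv0$, we obtain $Y_0=\dots=Y_{\ell-1}=0$ on $J$. The second assertion then follows from $\partial_t\omega_1=-\omega\,d_{uu}(\bar u)\partial_t\bar u$. In the third case, no $\omega_i$ depends on $t$. ∎

## 5. Convergence analysis

We compare the discrete optimality system with the continuous one, after shifting the constraint by $e$. For a stationary point we write

$$p=\bar q_{kh}-\bar q,\qquad \lambda=\bar\mu_{kh}-\bar\mu,\qquad E=\|p\|_Q+k,\qquad z=G(\bar q_{kh})+e.$$

**Lemma 12.** *There is $r_0>0$ such that the following holds for small $k$. Every discrete local solution within distance $r_0$ of $\bar q$ is stationary. For every stationary point in this ball, $\bar\mu_{kh}$ is supported in $I_*$ and has mass at most $C$. Moreover,*

$$|\langle\lambda,G'r\rangle|\le CE\|r\|_Q\quad\forall r\in Q, \tag{12}$$

$$z\le CkE\ \text{ on }\bar I,\qquad |z|\le CkE\ \text{ on }\operatorname{supp}\bar\mu_{kh}. \tag{13}$$

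*Along any sequence with $E\to0$, we have $\lambda\rightharpoonup^*0$.*

*Proof.* For small $r_0$ and $k$, estimates (3), (8) and (9) imply

$$G_{kh}(\bar q_{kh})+G_{kh}'(\bar q_{kh})(q_\gamma-\bar q_{kh})\le-\gamma/2.$$

Thus local solutions are stationary. Taking $q=q_\gamma$ in (6) bounds the mass of $\bar\mu_{kh}$. By (8), no node in $[0,t_*]$ is active.

By (10), $\Lambda$ is bounded in $L^\infty$. By (6), each component of $\Lambda$ vanishes wherever the corresponding component of $p$ has modulus less than $\eta$. Hence $\|\Lambda\|_Q\le C\|p\|_Q$. On the other hand, (9) and $\mathcal L'(\bar q)=0$ give $\|\Lambda-G'^*\lambda\|_Q\le CE$. This proves (12). The weak* convergence follows from the mass bound and Assumption 2(2).

Integrating (9) from $\bar q$ to $\bar q_{kh}$ and using Proposition 9, we get

$$\|G_{kh}(\bar q_{kh})-z\|_{\mathcal N}\le CkE.$$

This proves (13) at the nodes, and $z(0)<0$. Now $\bar y\in W^{2,\infty}(I)$, and $z-\bar y$ has Lipschitz constant at most $CE$. Therefore $z$ differs from its piecewise linear interpolant by at most $CkE$. ∎

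Since $z=\bar y+G'p+e+O(\|p\|_Q^2)$, on a regular arc $J$ we obtain

$$G'p+e\le CE^2\ \text{ on }J,\qquad |G'p+e|\le CE^2\ \text{ on }J\cap\operatorname{supp}\bar\mu_{kh}. \tag{14}$$

### 5.1. Upper bounds

We reduce the error estimate to a one-sided approximation problem for $e$, in the spirit of [7, 13].

**Proposition 13.** *Let Assumption 3 hold. There is $r_1\in(0,r_0]$ such that, for small $k$, every stationary point with $\|p\|_Q\le r_1$ satisfies*

$$\|p\|_Q^2\le C\big(k^2+\|r\|_Q^2+\langle\bar\mu,G'r-e\rangle\big)$$

*for all $r\in Q$ with $G'r\ge e$ on $I_*$.*

*Proof.* Otherwise there is a sequence of meshes, stationary points and such functions $r$, with $0\ne p\to0$ and

$$k^2+\|r\|_Q^2+\langle\bar\mu,G'r-e\rangle=o(\|p\|_Q^2).$$

By Lemma 12 and the Arzelà–Ascoli theorem, $\lambda\to0$ in the norm of $W^{1,\infty}(I)^*$. Taking $q=\bar q$ in (6) and using (9), we find

$$0\ge\mathcal L''(\bar q)p^2+\langle\lambda,G'(\bar q_{kh})p\rangle+o(\|p\|_Q^2).$$

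In $W^{1,\infty}(I)$ we have $G'(\bar q_{kh})p=z-\bar y-e+O(\|p\|_Q^2)$. Hence

$$\mathcal L''(\bar q)p^2\le\underbrace{-\langle\lambda,z\rangle}_{(a_1)}+\underbrace{\langle\lambda,\bar y\rangle}_{(a_2)}+\underbrace{\langle\lambda,e\rangle}_{(a_3)}+o(\|p\|_Q^2).$$

The three terms are bounded as follows.

- By (13), $(a_1)\le CkE$.
- By complementarity, $(a_2)=\langle\bar\mu_{kh},\bar y\rangle\le0$.
- By (12) and $G'r\ge e$, we have $(a_3)\le CE\|r\|_Q+\langle\bar\mu,G'r-e\rangle$.

Thus $\hat p=p/\|p\|_Q$ satisfies $\limsup\mathcal L''(\bar q)\hat p^2\le0$.

Pass to a subsequence with $\hat p\rightharpoonup p_*$. Then $G'\hat p\to G'p_*$ uniformly. Since $z=\bar y+G'p+o(\|p\|_Q)$, (13) gives $G'\hat p\le o(1)$ on $\{\bar y=0\}$ and $G'\hat p\ge-o(1)$ on $\operatorname{supp}\bar\mu_{kh}$. In the limit, $G'p_*\le0$ on $\{\bar y=0\}$ and $\langle\bar\mu,G'p_*\rangle=0$. Assumption 3 and the weak continuity noted after it now yield

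$$\lim\mathcal L''(\bar q)\hat p^2=\mathcal L''(\bar q)p_*^2+\alpha(1-\|p_*\|_Q^2)>0,$$

a contradiction. ∎

For $1\le\nu\le\ell$, the relevant time scale is

$$\delta=k^{1/(2\ell-\nu)},\qquad\text{so that}\qquad k\delta^\nu=\delta^{2\ell}. \tag{15}$$

**Theorem 14.** *Let Assumptions 1–3 hold, let the constraint have order $\ell$, and let $h\le k$ with $k$ small. Every stationary point within distance $r_1$ of $\bar q$ satisfies the following estimates.*

1. *On every admitted grid, $\|p\|_Q\le Ck^{\ell/(2\ell-1)}$. On uniform grids, $\|p\|_Q\le Ck$.*
2. *Let $J$ be a regular arc and $J'\subset J$ a compact interval. Let $1\le\nu\le\ell$, with $\beta_i=0$ on $J$ for $i<\nu$. If $\kappa$ has at most $M$ jumps, all in $J'$, then*

$$\|p\|_Q\le C\big(k+\delta^\ell\min\{1,M\delta\}^{1/2}\big).$$

*Proof.* Let $\psi\in H^\ell(t_*/2,T)$ satisfy $\psi\ge e$ on $I_*$. Multiplying $\psi$ by a fixed cutoff that equals one on $I_*$ gives an element of $X$. By Lemma 5 and Proposition 13,

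$$\|p\|_Q^2\le C\big(k^2+\|\psi\|_{H^\ell}^2+\langle\bar\mu,\psi-e\rangle\big). \tag{16}$$

If the grid is uniform, or if $\nu=\ell$ in part 2, take $\psi=e$ and apply Lemma 10. In the remaining cases $\kappa$ has a jump and $\nu<\ell$, where we set $\nu=1$ for part 1.

Choose $\Theta\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put

$$e_\delta(t)=\int_0^1e(t-\delta s)\Theta(s)\,ds.$$

If $\|e\|_{W^{i,\infty}(t-\delta,t)}\le Ck$ for some $1\le i\le\ell$, Taylor's formula and differentiation of the kernel give

$$|e_\delta(t)-e(t)|\le Ck\delta^i,\qquad \max_{0\le n\le\ell}|e_\delta^{(n)}(t)|\le Ck\delta^{i-\ell}.$$

Let $Z_s$ be the set of times within distance $s$ of a jump of $\kappa$. By Lemma 10 and Proposition 9, we may take $i=\nu$ on $Z_\delta$ and $i=\ell$ elsewhere.

Choose a smooth $\varphi$ with $1_{Z_\delta}\le\varphi\le1_{Z_{3\delta}}$ and $|\varphi^{(n)}|\le C\delta^{-n}$ for $n\le\ell$. For a large constant $C_1$, the function

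$$\psi=e_\delta+C_1k\delta^\nu\varphi+C_1k\delta^\ell$$

majorizes $e$. By (15) and (16),

$$\|p\|_Q^2\le C\Big(k^2+\delta^{2\ell}\big(|Z_{3\delta}|+\bar\mu(Z_{3\delta})\big)+k\delta^\ell\Big).$$

The last term is $\delta^{3\ell-\nu}\le\delta^{2\ell+1}$. The sum $|Z_{3\delta}|+\bar\mu(Z_{3\delta})$ is always bounded, which proves part 1. In part 2 it is also at most $CM\delta$. ∎

### 5.2. Lower bounds

We show that the discrete solution pays for each change of step size in one of two ways. Either the control follows the resulting bend in $e$, or the multiplier vanishes on an interval of length comparable to $\delta$.

Call an interval $(\tau-\delta,\tau+\delta)$ a *transition* if $\kappa$ is monotone on it, equals a constant $\kappa^-$ on $(\tau-\delta,\tau)$, and satisfies

$$|\kappa-\kappa^-|\ge k/4\quad\text{on }(\tau+\delta/4,\tau+\delta).$$

**Theorem 15.** *Let Assumptions 1 and 2 hold, let the constraint have order $\ell$, and let $J$ be a regular arc. Suppose that $1\le\nu<\ell$, and that on $J$ we have $\beta_i=0$ for $i<\nu$ and $|\beta_\nu|\ge c$. Let $h\le k$ with $k$ small, and define $\delta$ by (15). If $J$ contains $M\ge1$ disjoint transitions, then every discrete stationary point and every discrete local solution satisfies*

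$$\|\bar q_{kh}-\bar q\|_Q\ge c\,(M\delta)^{1/2}\delta^\ell.$$

*Proof.* Put $B=(M\delta)^{1/2}\delta^\ell$. Since $M\delta\le T$, we have $B\to0$, so we need only consider the stationary points of Lemma 12. Also $k\le\delta^{\ell+1}\le\delta^{1/2}B$. It therefore suffices to exclude $E\le\varepsilon B$ for a small fixed $\varepsilon\in(0,1)$. Suppose that this inequality holds.

*Step 1: rescaling.* By Lemma 5, $y=G'p$ satisfies $\|y\|_{H^\ell}\le C\varepsilon B$. On at least $M/2$ of the transitions,

$$\|y^{(\ell)}\|_{L^2(\tau-\delta,\tau+\delta)}\le C\varepsilon\delta^{\ell+1/2}.$$

Fix one of these. On it, $y$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C\varepsilon\delta^{2\ell}$. By Lemma 10 and the Lipschitz continuity of $\beta_\nu$,

$$e^{(\nu)}=\text{const}+\beta_\nu(\tau)(\kappa-\kappa^-)+O(k\delta).$$

Let $\Phi$ be the $\nu$-fold primitive, starting at $s=0$, of

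$$s\mapsto\beta_\nu(\tau)\,\frac{\kappa(\tau+\delta s)-\kappa^-}{k}.$$

This integrand has one sign. Hence $\Phi=0$ on $(-1,0]$ and $|\Phi|\ge c$ on $[1/2,1)$. Using (15) and $\nu<\ell$, we obtain a polynomial $P$ of degree less than $\ell$ with

$$\delta^{-2\ell}(y+e)(\tau+\delta s)=P(s)+\Phi(s)+O(\varepsilon+\delta),\qquad |s|<1.$$

Since $E^2\le T\varepsilon^2\delta^{2\ell}$, estimate (14) implies

$$|P(s)+\Phi(s)|\le C(\varepsilon+\delta)\quad\text{if }|s|<1\text{ and }\tau+\delta s\in\operatorname{supp}\bar\mu_{kh}. \tag{17}$$

*Step 2: a gap in the support.* Fix disjoint closed intervals $W_1,\dots,W_\ell\subset(-1,0)$ of positive length, and let $W_0=[1/2,3/4]$. Suppose that each $\tau+\delta W_i$ meets $\operatorname{supp}\bar\mu_{kh}$.

By (17), $|P|\le C(\varepsilon+\delta)$ at $\ell$ uniformly separated points of $(-1,0)$. Lagrange interpolation extends this bound to $[-1,1]$. Applying (17) in $W_0$ then gives $c\le C(\varepsilon+\delta)$, which is false for small $\varepsilon$ and $k$. Thus $\bar\mu_{kh}$ vanishes on one of the intervals $\tau+\delta W_i$.

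*Step 3: testing the multipliers.* Fix a nonzero, nonnegative smooth bump in each $W_i$. In each of the selected transitions, rescale the appropriate bump into the gap, and let $\varphi\in X$ be the sum of these functions. Then

$$-\langle\lambda,\varphi\rangle=\langle\bar\mu,\varphi\rangle\ge cM\delta,\qquad \|\varphi\|_{H^\ell}\le C(M\delta)^{1/2}\delta^{-\ell}.$$

Lemma 5 and (12) give $E\ge c_1B$, with $c_1$ independent of $\varepsilon$. This is a contradiction if $\varepsilon<c_1$. ∎

Combining the two theorems gives our main result.

**Corollary 16.** *Let the hypotheses of Theorem 15 on the problem and Assumption 3 hold. Fix a compact interval $J'\subset J$ of positive length. Start from a uniform grid of small step $k$, let $h\le k$, and let $\bar q_{kh}$ be a discrete local solution within distance $r_1$ of $\bar q$ on one of the following refinements.*

1. *If all steps after a node $\tau\in J'$ are bisected, then*

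$$c\,k^{\frac{2\ell+1}{4\ell-2\nu}}\le\|\bar q_{kh}-\bar q\|_Q\le C\,k^{\frac{2\ell+1}{4\ell-2\nu}}.$$

2. *If the steps within $J'$ are grouped into consecutive blocks of $\lceil2\delta/k\rceil$ steps, and those in every second complete block are bisected, then*

$$c\,k^{\frac{\ell}{2\ell-\nu}}\le\|\bar q_{kh}-\bar q\|_Q\le C\,k^{\frac{\ell}{2\ell-\nu}}.$$

*The last upper bound holds on all admitted grids whose step size changes only in $J'$. For $\nu=1$, it holds on all admitted grids.*

*Proof.* The first grid has one jump and one transition. The second has at least $c/\delta$ disjoint transitions. Apply Theorems 14 and 15. ∎

Such local solutions exist by Proposition 6. By Lemma 11, the first two rows of the table are the cases $\nu=1$ and $\nu=2$. The third is Theorem 14(2) with $\nu=\ell$.

**Remark 17.** A transition may be spread over a number of steps proportional to $\delta/k$. Theorem 15 therefore also applies to grids with $k_{n+1}/k_n=1+O(k/\delta)$. Requiring the step ratios to tend to one does not prevent the loss of order.

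## 6. Examples

All examples use the unit disc $\Omega$, $T=m=1$, the control bounds $\pm1$, any $\alpha>0$, and $J=(1/3,2/3)$. A smooth function of $t$ is called *Gevrey* if its $n$-th derivatives are locally bounded by $C^{n+1}(n!)^{3/2}$. This class contains the analytic functions and cutoff functions, and it is closed under multiplication.

Fix a nondecreasing Gevrey function $Y$ with $Y=-1$ for $t\le1/8$ and $Y=0$ for $t\ge1/4$, and set $t_*=1/8$. Fix also $0\le\mu_0\in C_c^\infty(1/4,1)$ with $\mu_0=1$ on $J$.

In each example, the uncontrolled state $\bar u=u(0)$ will be smooth, and $(\omega,\bar u)$ will be a positive multiple of $Y$. We then set

$$u_d=\bar u+\mu_0\,\omega,\qquad \bar\mu=\mu_0\,dt.$$

Expanding the square gives

$$j(q)+\langle\bar\mu,G(q)\rangle=j(0)+\tfrac12\|u(q)-\bar u\|_I^2+\tfrac\alpha2\|q\|_Q^2.$$

Hence $\bar q=0$ is the unique global solution, $\bar\mu$ is a multiplier, and $\mathcal L''(\bar q)r^2\ge\alpha\|r\|_Q^2$ for all $r$. The interval $J$ is a regular arc. Of Assumptions 2 and 3, only the density condition remains to be checked.

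For the given weight $\omega$, we will choose $\psi_1,\psi_2\in C_c^\infty(\Omega)$ and define $\zeta$ so that

$$(\omega,\psi_1)=1,\qquad(\omega,\psi_2)=0,\qquad(\Delta\omega,\psi_2)=1,\qquad \zeta=Y(t)\psi_1+t\psi_2. \tag{18}$$

Such choices are possible because a nonzero compactly supported function and its iterated Laplacians are linearly independent, as the Fourier transform shows.

### 6.1. Constraints of finite order

**Proposition 18.** *The hypotheses of Corollary 16 are satisfied by problems with $C^\infty$ data in each of the following cases:*

1. *$\nu=1$ and any $\ell\ge2$, with $d$ independent of $u$;*
2. *$\nu=2$ and any $\ell\ge3$, with $d$ independent of $t$.*

*Proof.* Take open discs $B_1,B_2$ with disjoint closures in $\Omega$, and $0\ne g\in C_c^\infty(B_1)$. Choose $\omega^{(1)}\in C_c^\infty(B_1)$ with

$$(\omega^{(1)},\Delta^ig)=0\quad(i\le\ell-2),\qquad(\omega^{(1)},\Delta^{\ell-1}g)=1.$$

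Let $\phi>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda_\Omega$. Choose $0\ne\omega^{(2)}\in C_c^\infty(B_2)$ so that $\omega=\omega^{(1)}+\omega^{(2)}$ is orthogonal to $\phi$. In (18), take $\psi_1,\psi_2$ supported in $B_2$.

In both constructions below, $d_u$ is constant for $x\in B_1$. The constraint therefore has order $\ell$, and Lemma 5 gives the density condition.

(1) Set $d=\Delta\zeta-\partial_t\zeta$ and $u_0=\zeta(0)$. Then $\bar u=\zeta$, and Lemma 11 gives $2\beta_1=(\omega,\Delta\psi_2)=1$ on $J$.

(2) Cut off $\zeta$ outside $\bar I$ so that $\zeta\in C_c^\infty(\mathbb R\times B_2)$. With $b=\lambda_\Omega+1$, put

$$\bar u=e^{-bt}\phi+\varepsilon\zeta,\qquad u_0=\bar u|_{t=0},\qquad F=\Delta\zeta-\partial_t\zeta-\zeta.$$

For small $\varepsilon>0$ and $x\in B_2$, the map $t\mapsto\bar u(t,x)$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Let $\vartheta(x,\cdot)$ be its inverse. Define

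$$d(x,u)=u+\varepsilon F(\vartheta(x,u),x)\quad\text{on }B_2\times(0,\infty),$$

and $d(x,u)=u$ elsewhere. The correction has compact support in $B_2\times(0,\infty)$, so $d$ is smooth. On that support, $d_u=1+\varepsilon\,\partial_tF/\partial_t\bar u$, which is positive for small $\varepsilon$.

Since $\Delta\bar u-\partial_t\bar u=\bar u+\varepsilon F$, the function $\bar u$ is the uncontrolled state, and $(\omega,\bar u)=\varepsilon Y$. Differentiating the identity $d(x,\bar u)=\bar u+\varepsilon F$ twice in time gives

$$d_{uu}(\bar u)(\partial_t\bar u)^2=\varepsilon\Big(\partial_t^2F-\partial_tF\,\frac{\partial_t^2\bar u}{\partial_t\bar u}\Big).$$

On $J\times B_2$, we have $\partial_t^2F=0$, $\partial_tF=\Delta\psi_2-\psi_2$ and $\partial_t^2\bar u/\partial_t\bar u=-b+O(\varepsilon)$. By Lemma 11, $\beta_1=0$ and $2\beta_2=\varepsilon b+O(\varepsilon^2)$ on $J$. It remains to fix $\varepsilon$ small. ∎

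### 6.2. Disjoint control and observation regions

We now apply the control in an annulus and constrain a mean value in the core of the disc:

$$g=\big(|x|-\tfrac12\big)_+^3\big(\tfrac34-|x|\big)_+^3,\qquad \omega=\big(\tfrac1{16}-|x|^2\big)_+^3,\qquad d=\Delta\zeta-\partial_t\zeta,\qquad u_0=\zeta(0). \tag{19}$$

The problem is linear-quadratic and strictly convex, and $\bar u=\zeta$. Here $G'r=K*r$ with $K(t)=(\omega,e^{t\Delta}g)$. A hat denotes the Laplace transform.

**Lemma 19.** *Let $\chi$ be a Gevrey function with compact support in $(0,\infty)$.*

1. *The restriction of $\chi$ to $\bar I$ belongs to the range of $G'$. In particular, Assumption 2(2) holds.*
2. *For every $p\in Q$ there is $r\in Q$ with $\chi G'p=G'r$ and $\|r\|_Q\le C\|p\|_Q$.*
3. *There is $\sigma\ge1$ such that, if $\operatorname{supp}\chi\subset I$, then*

$$|\widehat{\chi G'p}(\sigma+\mathrm i\xi)|\le Ce^{-c\sqrt{|\xi|}}\|p\|_Q\qquad\forall\xi\in\mathbb R.$$

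*Proof.* Let $\mathsf I_0,\mathsf K_0$ be the modified Bessel functions. The radial Green function of $s-\Delta$ gives

$$\hat K(s)=2\pi\int_0^{1/4}\mathsf I_0(\sqrt s\,x)\,\omega(x)\,x\,dx\ \int_{1/2}^{3/4}\Big[\mathsf K_0(\sqrt s\,x)-\frac{\mathsf K_0(\sqrt s)}{\mathsf I_0(\sqrt s)}\mathsf I_0(\sqrt s\,x)\Big]g(x)\,x\,dx,$$

where $x$ is the radius. Uniformly for $|\arg a|\le\pi/4$ and $|a|\to\infty$,

$$\mathsf I_0(a)\sim(2\pi a)^{-1/2}e^a,\qquad \mathsf K_0(a)\sim(\pi/(2a))^{1/2}e^{-a}.$$

The functions $\omega$ and $g$ vanish to exactly third order at $1/4$ and $1/2$. By Watson's lemma, the two integrals are asymptotic to positive multiples of $s^{-9/4}e^{\sqrt s/4}$ and $s^{-9/4}e^{-\sqrt s/2}$. For a sufficiently large $\sigma\ge1$, it follows that

$$c\le|\hat K(s)|\,|s|^{9/2}e^{\operatorname{Re}\sqrt s/4}\le C\qquad\text{for }\operatorname{Re}s\ge\sigma. \tag{20}$$

Repeated integration by parts gives $|\hat\chi(s)|\le Ce^{-c|s|^{2/3}}$ for $\operatorname{Re}s\ge0$. Thus $\hat\chi/\hat K$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}s>\sigma$. By the Paley–Wiener theorem, it equals $\hat r$ with $e^{-\sigma t}r\in L^2(0,\infty)$. Restricting $\chi=K*r$ to $\bar I$ proves the first assertion.

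Next, extend $p$ by zero and put $y=K*p$. Then

$$\widehat{\chi y}(s)=\frac1{2\pi}\int_{\mathbb R}\hat\chi(\mathrm i\xi)\,\hat K(s-\mathrm i\xi)\,\hat p(s-\mathrm i\xi)\,d\xi.$$

In the right half-plane, $|\sqrt s-\sqrt{s-\mathrm i\xi}|\le\sqrt{|\xi|}$. Hence (20) bounds $|\hat K(s-\mathrm i\xi)/\hat K(s)|$ by $C(1+|\xi|)^{9/2}e^{\sqrt{|\xi|}/4}$. After decreasing $c$, we obtain

$$\Big|\frac{\widehat{\chi y}(s)}{\hat K(s)}\Big|\le C\int_{\mathbb R}e^{-c|\xi|^{2/3}}|\hat p(s-\mathrm i\xi)|\,d\xi,\qquad\operatorname{Re}s\ge\sigma.$$

By Young's inequality and Plancherel's theorem, the Hardy norm of this quotient is at most $C\|p\|_Q$. The Paley–Wiener theorem gives the second assertion. The third follows from the same bound, $|\hat p|\le\|p\|_Q$, and (20). ∎

**Theorem 20.** *For the problem defined by (19), the discrete solution is unique for small $k$ and $h\le k$.*

1. *On uniform grids, $\|\bar q_{kh}-\bar q\|_Q\le Ck$.*
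2. *For $k=2^{-n}$, use the step $k$ on $(0,1/2)$ and $k/2$ on $(1/2,1)$, with any choice of $h=h(k)\le k$. Then*

$$\limsup_{k\to0}\ k^{-1/2}|\log k|^{5/2}\,\|\bar q_{kh}-\bar q\|_Q>0.$$

*Proof.* Uniqueness follows from strict convexity. Existence and convergence follow from Proposition 6.

(1) Here $2\rho=Y'\Delta\psi_1+\Delta\psi_2$. On a uniform grid,

$$\frac{2e(t)}k=(K_1*Y')(t)+\int_0^tK_2(s)\,ds,\qquad K_i(t)=(\omega,e^{t\Delta}\Delta\psi_i).$$

The kernels $K_i$ are bounded and analytic on $(0,\infty)$, and $Y'$ is Gevrey with compact support in $(0,\infty)$. The right side is therefore a fixed Gevrey function on $(0,\infty)$. After a cutoff, Lemma 19 gives a fixed $r$ with $G'(kr)=e$ on $I_*$. Apply Proposition 13.

(2) On these grids, $e=ke_1$ with a fixed function $e_1$. Since

$$e_1'=(\kappa/k)(\omega,\rho)+(\Delta\omega,w/k),\qquad (\omega,\rho)=\tfrac12\ \text{ on }J,$$

the derivative $e_1'$ is, on $J$, the sum of an $H^1$ function and a step of height $-1/4$ at $t=1/2$. Fix a Gevrey function $\chi\ge0$ with compact support in $J$ and $\chi(1/2)=1$. Then $(\chi e_1)''$ is a nonzero point mass plus an integrable function. By the Riemann–Lebesgue lemma,

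$$|\widehat{\chi e_1}(\sigma+\mathrm i\xi)|\ge c\,\xi^{-2}\quad\text{for large }\xi. \tag{21}$$

We label the quantities of Section 5 by $k$, write $\mu_k$ for the discrete multiplier, and put

$$y_k=G'p_k,\qquad\varepsilon_k=E_k^2/k,\qquad S_k=-y_k/k-e_1,\qquad a_k=\int_I\chi S_k\,dt=\langle\bar\mu,\chi S_k\rangle.$$

Suppose that the assertion is false, so that $\varepsilon_k=o(|\log k|^{-5})$. By (14),

$$S_k\ge-C\varepsilon_k\ \text{ on }J,\qquad|S_k|\le C\varepsilon_k\ \text{ on }J\cap\operatorname{supp}\mu_k. \tag{22}$$

By (12) and Lemma 19(2), any two grids of the sequence satisfy

$$|\langle\lambda_k,\chi y_{k'}\rangle|\le CE_kE_{k'}. \tag{23}$$

Together with $\lambda_k\rightharpoonup^*0$, these bounds give

$$a_k=\langle\mu_k,\chi S_k\rangle+k^{-1}\langle\lambda_k,\chi y_k\rangle+\langle\lambda_k,\chi e_1\rangle\to0.$$

When we compare consecutive grids, the term containing $e_1$ cancels. By (22) and (23),

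$$a_k-a_{k/2}=\langle\mu_k,\chi(S_k-S_{k/2})\rangle+k^{-1}\langle\lambda_k,\chi(y_k-2y_{k/2})\rangle\le C(\varepsilon_k+\varepsilon_{k/2}).$$

Sum this inequality over $k,k/2,k/4,\dots$ and use (22) again. This gives

$$\|\chi S_k\|_{L^1}\le a_k+C\varepsilon_k\le C\sum_{n\ge0}\varepsilon_{2^{-n}k}=o(|\log k|^{-4}).$$

Finally, $\chi e_1=-\chi S_k-\chi y_k/k$, so Lemma 19(3) yields

$$|\widehat{\chi e_1}(\sigma+\mathrm i\xi)|\le o(|\log k|^{-4})+Ck^{-1}e^{-c\sqrt\xi}.$$

Take $\xi=L|\log k|^2$ with a large fixed $L$. The right side is then $o(|\log k|^{-4})$, which contradicts (21). ∎

**Remark 21.** Theorem 20 shows that the power of $k$ in (2) cannot be increased. This remains so for a convex problem with one control, a smooth solution, a unique smooth multiplier, and grids with a single change of step size. Since $\bar q=0$ in all our examples, the loss does not come from approximating the control by piecewise constants. We make no claim about the optimal logarithmic factor, the order in $h$, or problems with active control bounds.
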